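\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\ouralgo}{\textsc{Cap-RMAB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Minimax Fairness of Exposure in Online Restless Bandits\\ with Any Number of Pulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a restless multi-armed bandit (RMAB), a learner pulls $K$ out of $N$ Markovian arms at every step. Fairness of exposure asks that each arm be pulled in proportion to its merit, a function of its steady-state gain from being pulled. For unknown dynamics, Sood, Jain and Gujar obtained fairness regret $O(\sqrt{T\ln T})$ over $T$ episodes when $K=1$, and left the multiple-pull case open. We give an algorithm for every budget $K<N$ that needs no feasibility assumption on the merits. For $K=1$ its expected regret is $O(1+\frac{\kappa}{\epsilon}\sqrt{NT/H})$. Here $H$ is the episode length, $\epsilon$ is the smallest transition probability, and $\kappa\ge1$ is a Lipschitz constant of the logarithm of the merit, which can be exponentially smaller than the constant in the earlier bound. For $K\ge2$ the worst-case regret is instead $\Theta(T^{2/3})$, even when exactly proportional exposure is feasible. For exponential merit functions steep enough to saturate an arm, we determine the minimax regret up to absolute constants in all parameters at once, including the passage from $\sqrt T$ to $T^{2/3}$.
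\end{abstract}

\section{Introduction}
\emph{Restless Multi-Armed Bandits} (RMABs) describe the repeated allocation of a scarce resource among processes that keep evolving whether or not they are served~\cite{whittle}. A standard example is a health programme that can call only $K$ of its $N$ patients each day. Each patient is in a good or a bad state, a call changes the chances of moving between the two, and those chances have to be learned while the programme runs.

A programme that only maximises total health may never call some patients. Sood, Jain and Gujar~\cite{sood} addressed this by bringing the fairness of exposure of Wang et al.~\cite{fairx} to RMABs. The reward $\mu_i$ of an arm is its long-run benefit from being pulled, and its chance of a pull should be proportional to a merit $g(\mu_i)$. The fairness regret $FR^T$ is the total $\ell_1$ distance from this target over $T$ episodes of $H$ steps. Their main theorem states that for $K=1$, with probability at least $1-\delta$,
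\begin{equation}\label{eq:old}
FR^T=O\!\left(\frac{L\sqrt{GT\ln(8NT/\delta)}}{\gamma(1-\eta)(1-\omega)}\right).
\end{equation}
Here $g\ge\gamma$ is $L$-Lipschitz, and $G$ is the number of episodes needed to visit all state--action pairs. The constants $\eta,\omega$ are computed from confidence intervals and are assumed to be below one after an unspecified episode $t_0$. No lower bound is given. A robust definition of regret for $K>1$, together with a guarantee, is posed as an open problem.

We solve this problem and find that multiple pulls change the rate. To learn the benefit of a pull, one must also watch the arm while it is \emph{not} pulled. When $K\ge2$, an arm may deserve a pull at almost every step while its fair share is still sensitive to its merit. Almost every idle step of such an arm then adds to the regret. The difficulty is governed by the \emph{margin} $\Delta^*$, the smallest probability with which the fair policy leaves an arm idle.

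Let all transition probabilities be at least $\epsilon$, let $\ln g$ be $\kappa$-Lipschitz with $\kappa\ge1$, and put $\sigma=\kappa/(\epsilon\sqrt H)$. The contributions of this paper are the following.
\begin{itemize}
\item We give an algorithm, \ouralgo, that knows none of $\epsilon,T,\Delta^*$ and for every $K<N$ satisfies
\[
\E\,FR^T=O\Big(\min\{K,N-K\}+\sigma\sqrt{NKT}+(K-1)\min\big\{\sigma\sqrt{T/\Delta^*},\,(\sigma T)^{2/3}\big\}\Big).
\]
With $\sigma\sqrt{\ln(e/\delta)}$ in place of $\sigma$, the bound holds with probability $1-\delta$ (Theorem~\ref{thm:upper}).
\item For $K=1$ we remove from \eqref{eq:old} the logarithms of $N$ and $T$ and the assumption on $t_0$, and we replace $L/\gamma$ by $\kappa$ (Corollary~\ref{cor:single}). For $g(\mu)=e^{c\mu}$ this turns $ce^{2c}$ into $c$. At the value $c=3$ used in~\cite{sood}, that factor drops from about $1210$ to $3$.
\item We determine the minimax regret for exponential merit up to absolute constants (Theorem~\ref{thm:minimax}). In particular, the bound above is optimal for each fixed $\epsilon$, and no $\tilde O(\sqrt T)$ guarantee holds uniformly over instances with $K\ge2$.
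\end{itemize}

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 describes the algorithm, and Section 5 proves the upper and lower bounds. The paper is theoretical and reports no experiments.

\section{Related Work}
\subsection{Restless Bandits}
The model is due to Whittle~\cite{whittle}. Optimistic algorithms for unknown dynamics~\cite{ortner,ucwhittle} aim at total reward and do not control exposure. We refresh an estimate only when its sample size has grown by a constant factor, an idea familiar from UCRL2~\cite{ucrl}.

\subsection{Fairness in MAB}
Wang et al.~\cite{fairx} introduced fairness regret and proved the bound $\tilde O((L/\gamma)\sqrt{NT})$ for stochastic arms and one pull. From them we take the idea of charging the estimation error of an arm to its own exposure. Chen et al.~\cite{chen} obtained $\tilde O(\sqrt T)$ regret for multiple pulls, assuming that no two merits have ratio above $(N-1)/(K-1)$. Pedramfar and Ravanbakhsh~\cite{sampling} study plug-in rules for sampling from a softmax of unknown means. In these settings pulls alone reveal the merit, so the obstacle described above does not arise.

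Sharma, Jain and Dhamal~\cite{sharma} recently proved a $\tilde\Theta(T^{2/3})$ rate for a Shapley-value merit when only the aggregate reward of the chosen set is observed. Our $T^{2/3}$ rate arises although every transition of every arm is observed. Both lower bounds use the dichotomy known from partial monitoring~\cite{pm}: the learner either pays for information or cannot tell two instances apart.

\subsection{Fairness in RMAB}
Herlihy et al.~\cite{herlihy} plan with prescribed bounds on the pull probabilities when the dynamics are known. Li and Varakantham~\cite{li} and Wang, Xiong and Li~\cite{fairucrl} learn under prescribed activation quotas. In these works the fairness requirement is an input and does not have to be learned. The closest work is~\cite{sood}, whose model, reward and single-pull regret we adopt. To our knowledge, \eqref{eq:old} is the best previous guarantee in that model.

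\section{Preliminaries}
There are $N$ arms and a budget $1\le K<N$. Each arm has states $0$ (bad) and $1$ (good), and actions $0$ (idle) and $1$ (pull). Given the actions, the arms move independently according to unknown matrices $P_i^*$. We write
\[
\alpha_{i,a}=P_i^*(0,a,1),\qquad \beta_{i,a}=P_i^*(1,a,0),\qquad \rho=\min_{i,a}(\alpha_{i,a}+\beta_{i,a}).
\]
As in~\cite{sood}, all transition probabilities lie in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. Thus $2\epsilon\le\rho\le2$.

Before each episode $t\le T$ the learner chooses a distribution over $K$-subsets of the arms. At each of the $H\ge2$ steps of the episode, a fresh subset is drawn from this distribution and pulled, and all transitions are observed. The starting states of an episode are set by an arbitrary rule that may depend on the past. This covers both resets and uninterrupted chains. (With $H=1$ such a rule could hide a state forever.)

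Let $p_i^t$ be the probability that arm $i$ is pulled at a step of episode $t$. The vector $p^t$ is an \emph{allocation}, that is, a point of $[0,1]^N$ with sum $K$. Every allocation can be realised by systematic sampling~\cite{madow}: lay intervals of lengths $p_i$ end to end, and pull the arms hit by $U,U+1,\dots,U+K-1$, where $U$ is uniform on $[0,1)$. We put
\[
p^t_{i,1}=p_i^t,\quad p^t_{i,0}=1-p_i^t,\quad \theta_1=K/N,\quad\theta_0=1-K/N,\quad B=\min\{K,N-K\}.
\]
Any two allocations are within $\ell_1$ distance $2B$, and $B\le2K\theta_0$.

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if also $y\lesssim x$. For a random variable $X$, $\|X\|_r=(\E|X|^r)^{1/r}$. We use the convention $1/0=\infty$.

\subsection{Merit-based fairness for any budget}
Let $\mu_i^*\in[-1,1]$ be the reward of arm $i$, defined in Section~\ref{sec:reward}. Let $g:[-1,1]\to(0,\infty)$ be a known merit function, and put $g_i=g(\mu_i^*)$. The proportional share $Kg_i/\sum_jg_j$ can exceed one, so we use the capping rule of survey sampling~\cite{tille}.

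\begin{defn}
The fair allocation is $p_i^*=\min\{1,\lambda^*g_i\}$, where $\lambda^*>0$ is the unique number with $\sum_ip_i^*=K$. The margin and the fairness regret are
\[
\Delta^*=1-\max_ip_i^*\in[0,\theta_0],\qquad FR^T=\sum_{t=1}^T\sum_{i=1}^N|p_i^t-p_i^*|.
\]
\end{defn}
Whenever the proportional shares are all at most one, they equal $p^*$. For $K=1$ this is always so, and $FR^T$ is exactly the regret of~\cite{sood}. We need one condition on $g$.

\begin{cond}\label{cond:kappa}
For some $\kappa\ge1$, we have $|\ln g(\mu)-\ln g(\mu')|\le\kappa|\mu-\mu'|$ for all $\mu,\mu'$.
\end{cond}
The conditions of~\cite{sood,fairx}, that $g\ge\gamma$ and $g$ is $L$-Lipschitz, imply this with $\kappa=\max\{1,L/\gamma\}$.

\section{Methodology}
\subsection{Defining the reward}\label{sec:reward}
If arm $i$ always receives action $a$, its stationary probability of the good state is
\[
f_{i,a}=\frac{\alpha_{i,a}}{\alpha_{i,a}+\beta_{i,a}}.
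\]
Following~\cite{sood}, the reward is $\mu_i^*=f_{i,1}-f_{i,0}$.

\subsection{Online estimation}
The algorithm has a confidence parameter $r\ge1$. For integers $j\ge0$ put $m_j=96\,r\kappa^24^j$.

Fix an arm $i$ and an action $a$. Let $Z^s_k$ indicate that the arm changed state after its $k$-th visit to $(s,a)$. As in the reward-stack model~\cite[Section 4.6]{ls}, we may regard $(Z_k^0)_{k\ge1}$ and $(Z_k^1)_{k\ge1}$ as independent infinite i.i.d.\ Bernoulli sequences with means $\alpha_{i,a}$ and $\beta_{i,a}$, revealed one entry per visit. Define
\[
F_n=\sum_{k\le n}(Z_k^0+Z_k^1),\qquad n_j=\min\{n:F_n\ge m_j\},\qquad \hat f_{i,a,j}=\frac1{F_{n_j}}\sum_{k\le n_j}Z^0_k .
\]
We measure progress by observed changes of state, and not by visits, so that $\epsilon$ need not be known.

Let $N_i^t(s,a)$ be the number of visits to $(s,a)$ before episode $t$. The \emph{level} $\ell^t_{i,a}$ is the largest $j$ with $n_j\le\min_sN_i^t(s,a)$, or $-1$ if there is none. Levels never decrease. The current level and its estimate can be computed from the observations.

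\subsection{\ouralgo}
An arm is \emph{warm} in episode $t$ if both of its levels are nonnegative, and \emph{cold} otherwise. Let $W^t$ be the set of warm arms. A warm arm has an estimated merit and a cap,
\[
\hat g_i^t=g\big(\hat f_{i,1,\ell^t_{i,1}}-\hat f_{i,0,\ell^t_{i,0}}\big),\qquad
c_i^t=\begin{cases}1&\text{if }K=1,\\ \max\{\theta_1,\,1-2^{-\ell^t_{i,0}}\}&\text{if }K\ge2.\end{cases}
\]
Cold arms keep the uniform share, and warm arms divide the rest:
\begin{equation}\label{eq:policy}
p_i^t=\theta_1\quad(i\notin W^t),\qquad p_i^t=\min\{c_i^t,\lambda^t\hat g_i^t\}\quad(i\in W^t).
\end{equation}
Here $\lambda^t>0$ is chosen so that $\sum_ip_i^t=K$, which is possible because $c_i^t\ge\theta_1$. No arm waits for another to become warm, and this is what avoids a factor $\ln N$. The cap keeps an arm idle with a probability comparable to the current error in its log-merit.

There is also an optional opening phase. An \emph{$a$-sweep} consists of $\lceil1/\theta_a\rceil$ episodes with fixed $0/1$ allocations, arranged so that every arm receives action $a$ throughout at least one of them. By default there are no sweeps. They are used only to attain the best dependence on $\epsilon$ in Theorem~\ref{thm:minimax}.

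\begin{algorithm}[h]
\caption{\ouralgo}
\KwData{$N$, $K$, $g$, $\kappa$, parameter $r\ge1$, sweep counts $k_0,k_1$ (default $0$)}
Play one episode with $p_i=\theta_1$ for all $i$\;
For each $a\in\{0,1\}$, play $k_a$ $a$-sweeps\;
\For{each remaining episode $t$ (called \emph{ordinary})}{
Compute the levels, the set $W^t$, and $\hat g_i^t,c_i^t$ for $i\in W^t$\;
Play $H$ steps with the allocation \eqref{eq:policy} and record all transitions\;
}
\end{algorithm}

\section{Theoretical Results}
\subsection{Upper bound}
Put $\sigma_r=\kappa\sqrt{r/(H\epsilon\rho)}$, and note that $\sigma_r\le\sigma\sqrt r$. We work with $L^r$ norms, so Minkowski's inequality replaces union bounds over arms and episodes. We begin with a standard martingale fact.

\begin{lem}\label{lem:ville}
Let $I_1,I_2,\dots$ be adapted $\{0,1\}$-valued variables with $\Prob(I_k=1\mid\mathcal F_{k-1})\ge u_k$, where $u_k\ge0$ is $\mathcal F_{k-1}$-measurable. There is a random variable $E\ge0$ such that $\|E\|_q\le q$ for all $q\ge1$ and
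\[
\frac12\sum_{k\le n}u_k\le\sum_{k\le n}I_k+E\qquad\text{for all }n .
\]
\end{lem}
\begin{proof}
We have $\E[e^{-I_k}\mid\mathcal F_{k-1}]\le1-(1-e^{-1})u_k\le e^{-u_k/2}$. Hence $\exp\sum_{k\le n}(u_k/2-I_k)$ is a nonnegative supermartingale starting at $1$. Let $E$ be the logarithm of its supremum. Ville's maximal inequality gives $\Prob(E\ge x)\le e^{-x}$, so $\E E^q\le\Gamma(q+1)\le q^q$.
\end{proof}

The next lemma bounds the exposure that an arm needs in order to pass a level. For $j\ge-1$ define
\[
X_{i,a,j}=\sum_{t\le T}p^t_{i,a}\ind{\ell^{t+1}_{i,a}\le j}.
\]

\begin{lem}\label{lem:exposure}
For all $i,a$ and $j\ge-1$, we have $\|n_{j+1}\|_{3r}\le3m_{j+1}/(\alpha_{i,a}+\beta_{i,a})$ and $\|X_{i,a,j}\|_{3r}\lesssim\sigma_r^24^j$. Moreover, if $\mathcal T$ is a nonempty set of ordinary episodes $t$ with $\ell_{i,a}^t=j$, then
\begin{equation}\label{eq:count}
\theta_a+\sum_{t\in\mathcal T,\;t<\max\mathcal T}p^t_{i,a}\le X_{i,a,j}.
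\end{equation}
\end{lem}
\begin{proof}
Lemma~\ref{lem:ville}, applied to $Z_1^0,Z_1^1,Z_2^0,Z_2^1,\dots$, gives $(\alpha_{i,a}+\beta_{i,a})n/2\le F_n+E$ for all $n$. Take $n=n_{j+1}$, for which $F_n\le m_{j+1}+2$. Since $m_{j+1}\ge96r$, the first claim follows.

Fix a state $s$ and a step $h\ge2$ of episode $t$. Given everything up to the actions at step $h-1$, arm $i$ visits $(s,a)$ at step $h$ with probability at least $\epsilon p^t_{i,a}$. As $H-1\ge H/2$, Lemma~\ref{lem:ville} gives a variable $E_s$ with
\[
\frac{\epsilon H}4\sum_{t'\le t}p^{t'}_{i,a}\le N_i^{t+1}(s,a)+E_s\qquad\text{for all }t.
\]
Apply this at the last $t\le T$ with $\ell_{i,a}^{t+1}\le j$, if there is one. For that $t$, some $s$ has $N_i^{t+1}(s,a)<n_{j+1}$. Hence $\epsilon HX_{i,a,j}/4\le n_{j+1}+E_0+E_1$, and $\|X_{i,a,j}\|_{3r}\lesssim m_{j+1}/(H\epsilon\rho)\lesssim\sigma_r^24^j$.

Finally, levels never decrease. So episode $1$ and all members of $\mathcal T$ except the last are counted in $X_{i,a,j}$, which proves \eqref{eq:count}.
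\end{proof}

We measure the estimation error at level $j\ge0$ by
\[
\zeta_{i,a,j}=2^{-j}\exp\big(2^{j+2}\kappa|\hat f_{i,a,j}-f_{i,a}|\big).
\]
By convexity, $e^{2^{-j}u}-1\le2^{-j}(e^u-1)$. Therefore
\begin{equation}\label{eq:zeta}
\zeta_{i,a,j}\ge2^{-j}\qquad\text{and}\qquad\zeta_{i,a,j}\ge e^{4\kappa|\hat f_{i,a,j}-f_{i,a}|}-1 .
\end{equation}

\begin{prop}\label{prop:conc}
For all $i,a$ and $j\ge0$, we have $\|\zeta_{i,a,j}\|_{3r}\le4\cdot2^{-j}$.
\end{prop}
\begin{proof}
Drop the indices $i,a$. Let $S_n=\sum_{k\le n}\big((1-f)Z_k^0-fZ^1_k\big)$, so that $\hat f_j-f=S_{n_j}/F_{n_j}$. Let $|\nu|\le1/2$. Using $e^{x-x^2}\le1+x$ for $x\ge-1/2$, and then $\alpha(1-f)=\beta f$, we get
\[
\E e^{(\nu(1-f)-\nu^2)Z_k^0}\cdot\E e^{(-\nu f-\nu^2)Z_k^1}\le\big(1+\nu\alpha(1-f)\big)\big(1-\nu\beta f\big)\le1 .
\]
Thus $\exp(\nu S_n-\nu^2F_n)$ is a nonnegative supermartingale. For $0\le x\le1$, take $\nu=\pm x/2$, stop at $n_j$, and use $F_{n_j}\ge m_j$ with Markov's inequality:
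\[
\Prob(|\hat f_j-f|\ge x)\le2e^{-m_jx^2/4}.
\]
This is trivially true for $x>1$ as well. So $V=2^{j+2}\kappa|\hat f_j-f|$ satisfies $\Prob(V\ge v)\le2e^{-3rv^2/2}$, and $\E e^{3rV^2/4}\le1+\int_1^\infty2y^{-2}\,dy=3$. Since $V\le1+V^2/4$, we obtain $\|e^V\|_{3r}\le3^{1/3}e<4$.
\end{proof}

We now bound the regret of one episode. For a warm arm write $\zeta^t_{i,a}=\zeta_{i,a,\ell^t_{i,a}}$, and define the weights
\[
w_{i,1}^t=\min\{p_i^*,p^t_{i,1}\},\qquad
w_{i,0}^t=\begin{cases}\min\{p_i^*,p^t_{i,0}\}&\text{if }K=1,\\[2pt] p_i^*\,\ind{|p_i^t-p_i^*|\le\zeta^t_{i,0}}&\text{if }K\ge2.\end{cases}
\]

\begin{lem}\label{lem:episode}
In every ordinary episode $t$,
\[
\frac12\sum_i|p_i^t-p_i^*|\le\sum_{i\notin W^t}|\theta_1-p_i^*|+\sum_{i\in W^t}\big(w^t_{i,1}\zeta^t_{i,1}+w^t_{i,0}\zeta^t_{i,0}\big).
\]
\end{lem}
\begin{proof}
Drop the index $t$. Put $D_i=|p_i-p_i^*|$ and $y_i=\min\{p_i,p_i^*\}$. For warm $i$ put $\xi_i=|\ln\hat g_i-\ln g_i|$ and $\zeta_i=\max_a\zeta_{i,a}$. Condition~\ref{cond:kappa} and \eqref{eq:zeta} give $e^{2\xi_i}-1\le\zeta_i$.

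Let $S_+=\{i:p_i>p_i^*\}$ and $S_-=\{i:p_i<p_i^*\}$. Both allocations sum to $K$, so $\frac12\sum_iD_i=\sum_{i\in S}D_i$ for either choice $S\in\{S_+,S_-\}$. The cold arms in $S$ are covered by the first sum in the statement. For the warm arms we choose $S$ as follows.
\begin{itemize}
\item If $\lambda\le\lambda^*$, take $S=S_+$. A warm $i\in S$ has $p_i^*<1$, so $p_i^*=\lambda^*g_i$ and $p_i\le\lambda\hat g_i\le p_i^*e^{\xi_i}$. Hence $D_i\le y_i\zeta_i$.
\item If $\lambda>\lambda^*$, take $S=S_-$, and let $i\in S$ be warm. If $p_i=\lambda\hat g_i$, then $p_i^*\le\lambda^*g_i\le p_ie^{\xi_i}$, and again $D_i\le y_i\zeta_i$. Otherwise $p_i=c_i<1$, so $K\ge2$ and
\[
D_i\le p_i^*-1+2^{-\ell_{i,0}}\le p_i^*2^{-\ell_{i,0}}\le p_i^*\zeta_{i,0}.
\]
\end{itemize}
Thus every warm $i\in S$ has $D_i\le y_i\zeta_{i,1}$ or $D_i\le p_i^*\zeta_{i,0}\le\zeta_{i,0}$. This proves the lemma for $K\ge2$.

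Now let $K=1$. All entries of $p$ and $p^*$ are positive, so none equals one. Hence $p_i^*=\lambda^*g_i$ for all $i$, and $p_i=\lambda\hat g_i$ for warm $i$. Put $v_i=\min\{y_i,1-p_i\}\le\min_aw_{i,a}$. It suffices to bound the warm part of $\sum_{i\in S}D_i$ by $\sum_{i\in W}v_i\zeta_i$ for some choice of $S$. If $v_i=y_i$ for all warm $i$, we have just done so.

Otherwise some warm arm $k$ has $y_k>1-p_k$. Then $\sum_{i\ne k}y_i\le1-p_k=v_k$. Also $y_i\le1-p_k<p_k\le1-p_i$ for $i\neq k$, so $v_i=y_i$ for these arms. Choose $S$ afresh: $S=S_+$ if $p_k\le p_k^*$, and $S=S_-$ otherwise. Then $k\notin S$, and every warm $i\in S$ satisfies
\[
\Big|\ln\frac{p_i}{p_i^*}\Big|\le\Big|\ln\frac{p_i}{p_i^*}-\ln\frac{p_k}{p_k^*}\Big|\le\xi_i+\xi_k .
\]
So $D_i\le y_i(e^{\xi_i+\xi_k}-1)\le y_i(\zeta_i+\zeta_k)$. Summing over these $i$ gives at most $\sum_{i\in W}v_i\zeta_i$.
\end{proof}

Collect the terms that belong to action $a$ in the \emph{charge}
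\[
C_a=\sum_{t\text{ ordinary}}\Big(\sum_{i:\,\ell^t_{i,a}=-1}|\theta_1-p_i^*|+\sum_{i\in W^t}w^t_{i,a}\zeta^t_{i,a}\Big).
\]
Every episode costs at most $2B$, so an $a$-sweep costs at most $4B/\theta_a$. By Lemma~\ref{lem:episode},
\begin{equation}\label{eq:decomp}
FR^T\le2B+4Nk_1+8Kk_0+2C_1+2\min\{C_0,BT\}.
\end{equation}

\begin{prop}\label{prop:charges}
For any $k_0,k_1\ge0$, we have $\|C_1\|_r\lesssim\sigma_r\sqrt{NKT}$. If $K=1$, then $\|C_0\|_r\lesssim\sigma_r\sqrt{NT}$. If $K\ge2$, then
\[
\|\min\{C_0,BT\}\|_r\lesssim K\min\big\{\sigma_r\sqrt{T/\Delta^*},\,(\sigma_rT)^{2/3}\big\}.
\]
\end{prop}
\begin{proof}
For $x,y>0$, splitting each sum where the two terms of the minimum cross gives
\begin{equation}\label{eq:sums}
\sum_{j\ge0}2^{-j}\min\{x,y4^j\}\le4\sqrt{xy},\qquad\sum_{j\ge0}2^{-j}\min\{x,y8^j\}\le4x^{2/3}y^{1/3}.
\end{equation}
We bound the $L^r$ norm of a product of at most three factors by the product of their $L^{3r}$ norms (H\"older's inequality). No independence is needed.

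\emph{Cold terms.} An ordinary episode with $\ell_{i,a}^t=-1$ has $p^t_{i,a}=\theta_a$. By \eqref{eq:count}, there are at most $\min\{T,X_{i,a,-1}/\theta_a\}$ such episodes. By Lemma~\ref{lem:exposure}, this has $L^r$ norm $\lesssim\min\{T,\sigma_r^2/\theta_a\}\le\sigma_r\sqrt{T/\theta_a}$. Since $\sum_i|\theta_1-p_i^*|\le2K$, the cold part of $C_a$ has norm $\lesssim K\sigma_r\sqrt{T/\theta_a}$.

\emph{Warm terms when $a=1$ or $K=1$.} Here $w^t_{i,a}=\min\{p_i^*,p^t_{i,a}\}$. Consider the episodes in which arm $i$ is warm and $\ell^t_{i,a}=j$. The last of them has weight at most $p_i^*$, so by \eqref{eq:count} their weights sum to at most
\[
\min\big\{p_i^*T,\ (1+p_i^*/\theta_a)X_{i,a,j}\big\}.
\]
By Lemma~\ref{lem:exposure}, Proposition~\ref{prop:conc} and \eqref{eq:sums}, the warm terms of arm $i$ have norm
\[
\lesssim\sum_{j\ge0}2^{-j}\min\big\{p_i^*T,\,(1+p_i^*/\theta_a)\sigma_r^24^j\big\}\lesssim\sigma_r\sqrt T\Big(\sqrt{p_i^*}+\frac{p_i^*}{\sqrt{\theta_a}}\Big).
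\]
Sum over $i$, using $\sum_i\sqrt{p_i^*}\le\sqrt{NK}$, and add the cold part. This gives $\|C_a\|_r\lesssim\sigma_r\sqrt T(\sqrt{NK}+K/\sqrt{\theta_a})$. The first two claims follow, because $K/\sqrt{\theta_1}=\sqrt{NK}$, and $\theta_0\ge1/2$ when $K=1$.

\emph{Warm terms when $a=0$ and $K\ge2$.} Fix $i$ and $j\ge0$, and write $\zeta=\zeta_{i,0,j}$ and $X=X_{i,0,j}$. Let $\mathcal T$ be the set of ordinary episodes in which $i$ is warm, $\ell^t_{i,0}=j$ and $w^t_{i,0}>0$. These episodes contribute $p_i^*\zeta|\mathcal T|$ to $C_0$.

Let $t\in\mathcal T$ and $q=p^t_{i,0}$. The cap gives $q\ge\min\{\theta_0,2^{-j}\}$. If $q<\theta_0$, then $q\ge2^{-j}$. In that case $w^t_{i,0}>0$ and $2^j\zeta\ge1$ give
\[
\Delta^*\le1-p_i^*\le q+\zeta\le q(1+2^j\zeta)\le2^{j+1}\zeta q .
\]
So in both cases $1/q\le\Lambda:=1/\theta_0+\min\{2^j,2^{j+1}\zeta/\Delta^*\}$. The left side of \eqref{eq:count} has $|\mathcal T|$ terms, each at least $1/\Lambda$. Hence $|\mathcal T|\le\min\{T,\Lambda X\}$, and
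\[
\big\|\zeta|\mathcal T|\big\|_r\lesssim2^{-j}\min\Big\{T,\frac{\sigma_r^24^j}{\theta_0}\Big\}+2^{-j}\min\Big\{T,\ \sigma_r^28^j,\ \frac{\sigma_r^24^j}{\Delta^*}\Big\}.
\]
Sum over $j$ with \eqref{eq:sums}, then over $i$ with weights $p_i^*$, and add the cold part:
\[
\|C_0\|_r\lesssim K\sigma_r\sqrt{T/\theta_0}+K\min\big\{\sigma_r\sqrt{T/\Delta^*},(\sigma_rT)^{2/3}\big\}.
\]
It remains to absorb the first term. It is at most $K\sigma_r\sqrt{T/\Delta^*}$, because $\Delta^*\le\theta_0$. Also
\[
\min\big\{BT,K\sigma_r\sqrt{T/\theta_0}\big\}\le(2K\theta_0T)^{1/3}\big(K\sigma_r\sqrt{T/\theta_0}\big)^{2/3}=2^{1/3}K(\sigma_rT)^{2/3}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
Assume Condition~\ref{cond:kappa}, and run \ouralgo\ with parameter $r\ge1$ and no sweeps. For every instance, every $1\le K<N$ and every $T\ge1$,
\begin{equation}\label{eq:upper}
\|FR^T\|_r\lesssim B+\sigma_r\sqrt{NKT}+(K-1)\min\big\{\sigma_r\sqrt{T/\Delta^*},\,(\sigma_rT)^{2/3}\big\},
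\end{equation}
where $\sigma_r=\kappa\sqrt{r/(H\epsilon\rho)}$. With $r=1$ this bounds the expected regret. With $r=\ln(e/\delta)$, the regret itself is at most an absolute constant times the right side with probability at least $1-\delta$.
\end{thm}
\begin{proof}
Combine \eqref{eq:decomp} with Proposition~\ref{prop:charges}. For the last claim, Markov's inequality gives $\Prob(FR^T>e\|FR^T\|_r)\le e^{-r}$.
\end{proof}

Theorem~\ref{thm:upper} involves no visiting time $G$. To allow a direct comparison with \eqref{eq:old}, we also state the single-pull guarantee in terms of such a constant.

\begin{cor}\label{cor:single}
Let $K=1$, and run \ouralgo\ with $r=\ln(e/\delta)$ and no sweeps. Suppose that in every episode, given the past, each state--action pair of each arm is visited with probability at least $1/G$. Then with probability at least $1-\delta$,
\[
FR^T\lesssim\kappa\sqrt{GT\ln(e/\delta)/\rho}.
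\]
\end{cor}
\begin{proof}
Let $Y_{i,a,j}$ be the number of $t\le T$ with $\ell^{t+1}_{i,a}\le j$. Repeat the proof of Lemma~\ref{lem:exposure} with one indicator per episode. This gives $Y_{i,a,j}/(2G)\le n_{j+1}+E_0+E_1$, so $\|Y_{i,a,j}\|_{3r}\lesssim Gr\kappa^24^j/\rho$. As in \eqref{eq:count}, at most $\min\{T,Y_{i,a,j}\}$ ordinary episodes have $\ell^t_{i,a}=j$. Now use $w^t_{i,a}\le p_i^*$, $\sum_ip_i^*=1$ and $\sum_i|\theta_1-p_i^*|\le2$. Proposition~\ref{prop:conc} and \eqref{eq:sums} give $\|C_a\|_r\lesssim\kappa\sqrt{rGT/\rho}$. Conclude by \eqref{eq:decomp} and Markov's inequality.
\end{proof}

In \eqref{eq:old}, $\eta$ is the largest upper confidence bound on the numbers $1-\alpha_{i,a}-\beta_{i,a}$, and $\omega\ge-1$. So $(1-\eta)(1-\omega)\le2\rho$ whenever those confidence bounds hold, and the expression in \eqref{eq:old} is at least $\frac{L}{2\gamma\rho}\sqrt{GT\ln(8NT/\delta)}$. Corollary~\ref{cor:single} replaces $L/\gamma$ by $\kappa$, replaces $1/\rho$ by $1/\sqrt\rho$, and removes $N$ and $T$ from the logarithm.

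\subsection{Minimax regret}
\begin{defn}
For $\Delta\ge0$, let $\mathcal P(\epsilon,\Delta)$ be the set of instances with transition probabilities in $[\epsilon,1-\epsilon]$ and $Kg_i/\sum_jg_j\le1-\Delta$ for all $i$. Let $\mathfrak R^T$ be the infimum over learners of the supremum of $\E\,FR^T$ over $\mathcal P(\epsilon,\Delta)$ and over starting rules. Put
\[
\sigma=\frac{\kappa}{\epsilon\sqrt H},\qquad\tau=\min\{H,1/\epsilon\},\qquad\bar\sigma=\frac\sigma{\sqrt\tau}.
\]
\end{defn}
Thus $\mathcal P(\epsilon,0)$ consists of the instances on which exactly proportional exposure is feasible. The second scale $\bar\sigma$ appears because holding one action for a whole episode can be $\tau$ times more informative than spreading the same number of steps thinly.

\begin{lem}\label{lem:sweep}
If $r=1$ and $k_a\ge1$, then $\E\,C_a\lesssim KT\bar\sigma/\sqrt{k_a}$.
\end{lem}
\begin{proof}
We may assume that there is an ordinary episode. Fix $i$ and $s$. Put $\rho'=\alpha_{i,a}+\beta_{i,a}$ and $b=\min\{\lfloor H/2\rfloor,\lceil1/(2\rho')\rceil\}$. Since $\rho'\ge2\epsilon$ and $\epsilon\le1/2$,
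\[
b\epsilon\le1,\qquad(b-1)\rho'\le1/2,\qquad b\rho'\ge\epsilon\tau/2 .
\]
In each $a$-sweep, take an episode in which arm $i$ always receives action $a$. It contains at least $H/(4b)$ disjoint blocks of $2b$ steps.

Whatever the past, the arm is in state $s$ at one of the steps $2,\dots,b+1$ of a block with probability at least $1-(1-\epsilon)^b\ge b\epsilon/2$. From the first such step, it stays in $s$ for $b-1$ more steps with probability at least $1-(b-1)\rho'\ge1/2$. So each block contains at least $b$ visits to $(s,a)$ with conditional probability at least $b\epsilon/4$. By Lemma~\ref{lem:ville}, at the first ordinary episode $t_1$,
\[
k_aH\epsilon/32\le N_i^{t_1}(s,a)/b+E_s .
\]
Let $J_{i,j}=\ind{\ell^{t_1}_{i,a}\le j}$. Then $J_{i,j}\,k_aH\epsilon/32\le n_{j+1}/b+E_0+E_1$. By Lemma~\ref{lem:exposure} and $\epsilon\tau\le1$, the right side has $L^3$ norm $\lesssim m_{j+1}/(\epsilon\tau)$. Hence $\|J_{i,j}\|_3\lesssim\min\{1,\bar\sigma^24^j/k_a\}$. Finally,
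\[
C_a\le T\sum_i\Big(|\theta_1-p_i^*|\,J_{i,-1}+p_i^*\sum_{j\ge0}\zeta_{i,a,j}J_{i,j}\Big),
\]
and the claim follows from Proposition~\ref{prop:conc}, H\"older's inequality and \eqref{eq:sums}.
\end{proof}

For the lower bound let $g(\mu)=e^{\kappa\mu}$ and $\epsilon\le1/8$, and start every arm in state $1$ in every episode. For $z\in[0,1/8]$ put $x=z/\kappa$, and define the \emph{probe arm} $Q(a,z)$ by
\[
\alpha_a=2\epsilon\,\frac{1-2x}{1+2x},\qquad\beta_a=2\epsilon,\qquad\alpha_{1-a}=\frac12,\qquad\beta_{1-a}=\epsilon .
\]
These probabilities lie in $[\epsilon,1-\epsilon]$, and they give $f_a=\frac12-x$ and $f_{1-a}=1/(1+2\epsilon)$. So the merit of $Q(1,z)$ is $e^{-z}$ times that of $Q(1,0)$, and the merit of $Q(0,z)$ is $e^z$ times that of $Q(0,0)$. Only visits to $(0,a)$ carry information about $z$.

\begin{lem}\label{lem:two}
Let two instances differ only in arm $i$, which is $Q(a,0)$ in the first and $Q(a,z)$ in the second. Let $y,y'$ be the probabilities with which their fair allocations give action $a$ to arm $i$. Suppose that $y,y'\le\bar y\le3/4$ and $|y-y'|\ge d>0$. For any learner, put $R=\E\sum_t|p^t_{i,a}-y|$ and $R'=\E'\sum_t|p^t_{i,a}-y'|$, with expectations taken in the respective instances. Then:
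\begin{enumerate}
\item[(i)] $R+R'\ge d$;
\item[(ii)] if $z^2T(\bar y+\tau d)\le2\sigma^2$, then $R+R'\gtrsim dT$;
\item[(iii)] if $z^2T(\bar y+d)\le2\sigma^2$, then $R+R'\gtrsim\min\{1,dT\}$.
\end{enumerate}
\end{lem}
\begin{proof}
The first allocation has the same law in both instances, which gives (i). For (ii) and (iii) we may assume $R\le dT$.

Consider an episode with $p^t_{i,a}=p$, and let $u_h$ be the conditional probability that arm $i$ is in state $0$ at step $h$. Then $u_1=0$ and $u_{h+1}\le2\epsilon+\big(1-\frac{1-p}2\big)u_h$. Therefore
\[
u_h\le\min\Big\{1,\,2\epsilon H,\,\frac{4\epsilon}{1-p}\Big\}\le4\epsilon\min\Big\{\tau,\frac1{1-p}\Big\}.
\]
So the episode has at most $4H\epsilon\,\phi(p)$ expected visits to $(0,a)$, where $\phi(p)=p\min\{\tau,1/(1-p)\}$.

The two values $\alpha,\alpha'$ of $\alpha_a$ lie in $[\epsilon,2\epsilon]$ and differ by at most $8\epsilon x$. The Kullback--Leibler divergence per visit is thus at most $(\alpha-\alpha')^2/(\alpha'(1-\alpha'))\lesssim\epsilon x^2$. By the chain rule, the laws $\Prob,\Prob'$ of the whole history satisfy
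\begin{equation}\label{eq:kl}
\mathrm{KL}(\Prob\,\|\,\Prob')\lesssim\frac{z^2}{\sigma^2}\,\E\sum_t\phi(p^t_{i,a}).
\end{equation}
Let $A$ be the event $\sum_t|p^t_{i,a}-y|\ge dT/2$. Outside $A$ we have $\sum_t|p^t_{i,a}-y'|\ge dT/2$. By Markov's inequality,
\begin{equation}\label{eq:test}
\Prob(A)+\Prob'(A^c)\le\frac{2(R+R')}{dT}.
\end{equation}
The Bretagnolle--Huber inequality~\cite[Theorem 14.2]{ls} states that $\Prob(A)+\Prob'(A^c)\ge\frac12e^{-\mathrm{KL}(\Prob\|\Prob')}$ for every event $A$.

(ii) If $p\le7/8$, then $\phi(p)\le8p\le8\bar y+8|p-y|$. If $p>7/8$, then $|p-y|\ge1/8$, so $\phi(p)\le\tau\le8\tau|p-y|$. Hence \eqref{eq:kl} gives $\mathrm{KL}\lesssim z^2(\bar yT+\tau R)/\sigma^2\lesssim1$, and \eqref{eq:test} proves the claim.

(iii) Modify the learner as follows. From the first episode in which it would choose $p^t_{i,a}>7/8$, it plays the fair allocation of the first instance instead. This does not increase $R$, and the modified learner always has $p^t_{i,a}\le7/8$. So for the modified learner, \eqref{eq:kl} gives $\mathrm{KL}\lesssim z^2(\bar yT+R)/\sigma^2\lesssim1$.

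Choosing $p^t_{i,a}>7/8$ costs the original learner at least $1/8$ on arm $i$. So the switch occurs with probability at most $8R$ in the first instance and at most $8R'$ in the second. Without a switch the two learners coincide. The Bretagnolle--Huber inequality for the modified learner and \eqref{eq:test} for the original one now give $\big(8+\frac2{dT}\big)(R+R')\gtrsim1$.
\end{proof}

\begin{thm}\label{thm:minimax}
Let $g(\mu)=e^{\kappa\mu}$ with $\kappa\ge1$. Let $1\le K<N$, $H\ge2$, $T\ge1$, $0<\epsilon\le1/8$ and $0\le\Delta\le\theta_0/2$. If $K\ge2$, assume also that $\kappa\ge\ln(2N/K)$. Then
\[
\mathfrak R^T\asymp\min\{BT,\ B+\Phi_1+\Phi_0\},
\]
where
\begin{align*}
\Phi_1&=N\min\big\{\sigma\sqrt{\theta_1T},\ 1+(\bar\sigma\theta_1T)^{2/3}\big\},\\
\Phi_0&=(K-1)\min\big\{\sigma\sqrt{T/\Delta},\ (\sigma T)^{2/3},\ 1+(\bar\sigma T)^{2/3}\big\}.
\end{align*}
The upper bound holds for every $g$ satisfying Condition~\ref{cond:kappa}, without the assumption $\kappa\ge\ln(2N/K)$.
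\end{thm}
\begin{proof}
\emph{Upper bound.} Every learner has regret at most $2BT$. Run \ouralgo\ with $r=1$, and recall that $\sigma_1\le\sigma$ and $\Delta^*\ge\Delta$. We bound the terms of \eqref{eq:decomp} by Proposition~\ref{prop:charges} when $k_a=0$, and by Lemma~\ref{lem:sweep} otherwise.

Take $k_1=\lceil(\bar\sigma\theta_1T)^{2/3}\rceil$ if the last term attains the minimum in $\Phi_1$, and $k_1=0$ otherwise. Then $Nk_1+\E\,C_1\lesssim\Phi_1$.

If $K\ge2$, take $k_0=\lceil(\bar\sigma T)^{2/3}\rceil$ if the last term attains the minimum in $\Phi_0$, and $k_0=0$ otherwise. Then $Kk_0+\E\min\{C_0,BT\}\lesssim\Phi_0$. If $K=1$, take $k_0=\lceil(\bar\sigma T)^{2/3}\rceil$ when $k_1>0$, and $k_0=0$ otherwise. Then $k_0+\E\,C_0\lesssim\Phi_1$.

\emph{Lower bound.} We use Assouad's method~\cite{assouad} with two families of instances. Each family has a parameter $z\in(0,\theta_0/8]$ and is indexed by $b\in\{0,1\}^n$, and its arm $i\le n$ is the probe $Q(a,zb_i)$. Average the regret over $b$, and for each $i\le n$ pair the instances that differ only in $b_i$. If Lemma~\ref{lem:two} gives $R+R'\ge M$ for every such pair, then $\mathfrak R^T\ge nM/2$.

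To find $d$, we use that a proportional share $p_i=Kg_i/\sum_jg_j$ satisfies
\begin{equation}\label{eq:deriv}
\frac{\partial p_i}{\partial\ln g_i}=p_i\Big(1-\frac{p_i}K\Big).
\end{equation}
The bounds on the shares below hold for all $b\in[0,1]^n$, so \eqref{eq:deriv} may be integrated in $b_i$.

\emph{First family ($K\le N/2$).} Take $n=N$ and $a=1$. Every share lies in $[\theta_1e^{-z},\theta_1e^z]\subset[\theta_1/2,3\theta_1/2]$. Since $3\theta_1/2\le1-\theta_0/2$, the instances belong to $\mathcal P(\epsilon,\Delta)$. Lemma~\ref{lem:two} applies with $\bar y=3\theta_1/2\le3/4$ and, by \eqref{eq:deriv}, with $d=\theta_1z/8$.

Put $z_0=\min\{\theta_0/8,\ \sigma/\sqrt{\theta_1T}\}$. Use part (i) with $z=\theta_0/8$, part (ii) with $z=\min\{z_0,(\bar\sigma^2/(\theta_1T))^{1/3}\}$, and part (iii) with $z=z_0$. Write $M_1=\min\{BT,N\sigma\sqrt{\theta_1T}\}$. As $K\theta_0\ge B/2$, the three parts give
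\[
\mathfrak R^T\gtrsim B,\qquad\mathfrak R^T\gtrsim\min\{M_1,N(\bar\sigma\theta_1T)^{2/3}\},\qquad\mathfrak R^T\gtrsim\min\{M_1,N\}.
\]
Adding them, $\mathfrak R^T\gtrsim B+\min\{BT,\Phi_1\}$.

\emph{Second family ($K\ge2$).} Take $n=\lfloor K/2\rfloor\ge K/3$ and $a=0$. Put
\[
v=(1-\Delta)e^{-z},\qquad u=\frac{K-nv}{N-n}.
\]
Then $v\ge1-\Delta-z\ge\theta_1$, so $K/(2N)\le u\le\theta_1\le v\le1$. Hence $0\le\ln(v/u)\le\kappa$.

The reward $\mu_Q$ of $Q(0,0)$ lies in $[3/10,1/2]$, so $\mu=\mu_Q-\ln(v/u)/\kappa$ lies in $[-3/4,3/4]$. Give each of the other $N-n$ arms this reward, by setting $P(s,1,1)=(1+\mu)/2$ and $P(s,0,1)=(1-\mu)/2$ for both $s$. These probabilities lie in $[1/8,7/8]$.

The merits are now proportional to the weights $ve^{zb_i}$ for the probes and $u$ for the other arms. Each weight is at most $1-\Delta$, and their sum lies in $[K,Ke^z]$. So the instances belong to $\mathcal P(\epsilon,\Delta)$, and the share of each probe lies in $[1-\Delta-2z,\,1-\Delta]\subset[1/4,1]$. Lemma~\ref{lem:two} applies with $\bar y=\Delta+2z$. Because $K\ge2$, the derivative \eqref{eq:deriv} is at least $1/8$, so we may take $d=z/8$. (This is the step that fails for a single pull.)

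Put $z_0=\min\{\theta_0/8,\ \sigma/\sqrt{\Delta T},\ (\sigma^2/(3T))^{1/3}\}$. Use part (i) with $z=\theta_0/8$, part (ii) with $z=\min\{z_0,(\bar\sigma^2/(3T))^{1/3}\}$, and part (iii) with $z=z_0$. With $M_0=\min\{BT,K\sigma\sqrt{T/\Delta},K(\sigma T)^{2/3}\}$, they give
\[
\mathfrak R^T\gtrsim B,\qquad\mathfrak R^T\gtrsim\min\{M_0,K(\bar\sigma T)^{2/3}\},\qquad\mathfrak R^T\gtrsim\min\{M_0,K\}.
\]
Adding them, $\mathfrak R^T\gtrsim B+\min\{BT,\Phi_0\}$.

\emph{Combining the families.} For $K\le N/2$ the proof is complete, since $\Phi_0=0$ when $K=1$. For every $K$ we have
\begin{equation}\label{eq:geo}
\min\big\{BT,N\sigma\sqrt{\theta_1T}\big\}\le(N\theta_1T)^{1/3}\big(N\sigma\sqrt{\theta_1T}\big)^{2/3}=N(\sigma\theta_1T)^{2/3}.
\end{equation}
If $K>N/2$, then $K\ge2$ and $N\le4(K-1)$. So \eqref{eq:geo} and the definition of $\Phi_1$ give $\min\{BT,\Phi_1\}\lesssim\Phi_0$, and the second family suffices.
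\end{proof}

Letting $T$ grow gives simpler expressions.

\begin{cor}\label{cor:rates}
In the setting of Theorem~\ref{thm:minimax}, for all $T$ sufficiently large in terms of the other parameters,
\[
\mathfrak R^T\asymp\begin{cases}
\dfrac\kappa\epsilon\sqrt{\dfrac{NT}H}&\text{if }K=1,\\[12pt]
\dfrac\kappa\epsilon\sqrt{\dfrac TH}\,\Big(\sqrt{NK}+\dfrac K{\sqrt\Delta}\Big)&\text{if }K\ge2\text{ and }\Delta>0,\\[12pt]
K\Big(\dfrac{\kappa^2T^2}{H\epsilon\min\{1,H\epsilon\}}\Big)^{1/3}&\text{if }K\ge2\text{ and }\Delta=0.
\end{cases}
\]
\end{cor}

In the first two cases, \ouralgo\ attains the rate without sweeps, and so without knowing $\epsilon$, $\Delta$ or $T$. In general, by \eqref{eq:upper} and \eqref{eq:geo}, omitting the sweeps loses at most a factor $O(\tau^{1/3})$, and $\tau\le1/\epsilon$.

Sood et al.~\cite{sood} suggest that their guarantee carries over to $K>1$, with an extra factor $K$, when all proportional shares are at most one. That is the class $\mathcal P(\epsilon,0)$. When regret is measured on the actual pull probabilities, sublinear regret is indeed attainable on this class, but the worst-case rate is $T^{2/3}$. The parameters $c=3$, $\epsilon=0.01$ and $N/K=5$ used in their experiments satisfy the hypotheses of Theorem~\ref{thm:minimax}.

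Some steepness assumption is necessary for the $T^{2/3}$ lower bound. If $2\kappa\le\ln(N/(2K))$, every proportional share is at most $e^{2\kappa}K/N\le1/2$. Then $\Delta^*\ge1/2$, and Theorem~\ref{thm:upper} gives expected regret $O(B+\sigma\sqrt{NKT})$.

\section{Conclusion/Future Work}
We have given fairness regret guarantees for online RMABs with any budget, and lower bounds that match them up to absolute constants for exponential merit. The rate is $\sqrt T$ with one pull or with a positive margin. It is $T^{2/3}$ with several pulls when an arm can deserve a pull at every step.

We have not optimised the absolute constants. Our lower bound on the $\epsilon$-dependence starts every episode in the good state, and it uses that pulls within an episode do not depend on the current states, as in~\cite{sood}. The optimal dependence on $\epsilon$ for other starting rules or for state-dependent sampling remains open, as does the extension to more than two states.

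\begin{thebibliography}{99}
\bibitem{assouad} P. Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I}, 296, 1983.
\bibitem{pm} N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. \emph{Mathematics of Operations Research}, 31(3), 2006.
\bibitem{chen} Z. Chen, K. Cai, Z. Chen, J. Zhang and J. C. S. Lui. Merit-based fair combinatorial semi-bandit with unrestricted feedback delays. \emph{ECAI}, 2024. arXiv:2407.15439.
\bibitem{herlihy} C. Herlihy, A. Prins, A. Srinivasan and J. P. Dickerson. Planning to fairly allocate: Probabilistic fairness in the restless bandit setting. \emph{KDD}, 2023. arXiv:2106.07677.
\bibitem{ucrl} T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11, 2010.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
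\bibitem{li} D. Li and P. Varakantham. Efficient resource allocation with fairness constraints in restless multi-armed bandits. \emph{UAI}, 2022.
\bibitem{madow} W. G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20, 1949.
\bibitem{ortner} R. Ortner, D. Ryabko, P. Auer and R. Munos. Regret bounds for restless Markov bandits. \emph{Theoretical Computer Science}, 558, 2014.
\bibitem{sampling} M. Pedramfar and S. Ravanbakhsh. Multi-armed sampling problem and the end of exploration. arXiv:2507.10797, 2025.
\bibitem{sharma} S. Sharma, S. Jain and S. Dhamal. Meritocratic fairness via $K$-Shapley values in budgeted combinatorial bandits with full-bandit feedback. arXiv:2605.00762, 2026.
\bibitem{sood} A. Sood, S. Jain and S. Gujar. Fairness of exposure in online restless multi-armed bandits. \emph{AAMAS}, 2024. arXiv:2402.06348.
\bibitem{tille} Y. Till\'e. \emph{Sampling Algorithms}. Springer, 2006.
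\bibitem{ucwhittle} K. Wang, L. Xu, A. Taneja and M. Tambe. Optimistic Whittle index policy: Online learning for restless bandits. \emph{AAAI}, 2023.
\bibitem{fairx} L. Wang, Y. Bai, W. Sun and T. Joachims. Fairness of exposure in stochastic bandits. \emph{ICML}, 2021. arXiv:2103.02735.
\bibitem{fairucrl} S. Wang, G. Xiong and J. Li. Online restless multi-armed bandits with long-term fairness constraints. \emph{AAAI}, 2024. arXiv:2312.10303.
\bibitem{whittle} P. Whittle. Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 25(A), 1988.
\end{thebibliography}

\end{document}
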